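# Limit laws of the measure-transformed MUSIC algorithm for fixed and growing arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

Halay and Todros proved that measure-transformed MUSIC (MT-MUSIC) is asymptotically normal and unbiased when the number of sensors $p$ is fixed and the number of i.i.d. snapshots $N$ grows. We extend their theorem to $p\to\infty$ with $p/N\to c\in[0,\infty)$. We assume a regular array, a fixed number of stationary ergodic sources with bounded array signal-to-noise ratio, compound-Gaussian noise, and a suitably decaying radial MT-function. The noise need not have any finite positive moment.

For $c=0$ their covariance formula remains valid, but a bias appears. It is negligible for $p=o(\sqrt N)$ and, in general, not beyond. For $c>0$ and widely spaced sources above an explicit threshold, we prove asymptotic normality with a new covariance. Above the same threshold, a corrected estimator is asymptotically normal and unbiased for every $c$, even for sources a fraction of a beamwidth apart. When the inverse noise texture is integrable, we identify the MT-function that minimizes the worst-case variance factor. For fixed $p$, we remove their distinct-eigenvalue condition and, in compound-Gaussian noise, obtain a Student limit without their fourth-order moment condition.

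*Keywords:* Array processing, DOA estimation, Probability measure transform, Random matrices, Robust statistics

## 1. Introduction

The MUSIC algorithm [1] estimates directions of arrival (DOAs) by matching steering vectors to the leading eigenspace of the sample covariance matrix. Its classical error analysis [2] keeps the array size fixed. Arrays comparable in size to the sample led to the G-MUSIC algorithm [3]. Vallet, Mestre and Loubaton [4] proved central limit theorems in that regime, in Gaussian noise, for G-MUSIC and for MUSIC with widely spaced sources.

Less is known for heavy-tailed noise. Limit laws of robust subspace estimates are available for fixed arrays [5]. For large arrays, Couillet [6] proved consistency of a robust G-MUSIC, and [7] asks which weight function minimizes the variance of its angle estimates. Hong et al. [8] found the eigenvector overlaps and optimal weights of weighted principal component analysis with finitely many known noise variances. Wang, Yang and Han [9] test a prescribed eigenspace for high-dimensional elliptical observations. We know of no limit law for robust DOA estimates from large arrays in additive heavy-tailed noise.

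MT-MUSIC, introduced by Todros and Hero [10], gains robustness by weighting each snapshot with an MT-function $u$. Halay and Todros [11, Theorem 1] proved that it is asymptotically normal and unbiased, and gave its asymptotic mean-squared-error (MSE) matrix. They assume a fixed array, i.i.d. snapshots, distinct signal eigenvalues and $\mathrm E[u^2(x)\|x\|^4]<\infty$.

This paper strengthens that theorem as follows.

- Theorem 1 gives an error expansion for fixed and growing arrays. It implies [11, Theorem 1] without distinct eigenvalues. Under rotation invariance and a small-bias condition, it also yields Student confidence intervals.
- Theorem 2 gives the limit law when $p/N\to c$. For $c>0$ it requires widely spaced sources above a threshold.
- Theorem 3 removes the bias and the spacing requirement through a correction step. In the Gaussian close-source example of Section 4, the resulting variance is strictly below that of G-MUSIC.
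- Theorem 4 optimizes the MT-function when the inverse texture is integrable. For $c>0$ and widely spaced sources, a rule tuned on the same snapshots attains the optimum.

Theorems 2–4 concern the uncentered weighted covariance. They assume compound-Gaussian (CG) noise, bounded array signal-to-noise ratio (SNR), and the radial MT-functions of condition D-3. As in [11], "asymptotic MSE" refers to the limit law.

Section 2 reviews the algorithm. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in the Appendix.

## 2. Measure-transformed MUSIC: review

We first describe the array, then the transform and the estimator. Limits are taken as $N\to\infty$, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1. Array model

The snapshots are
$$x_n=As_n+w_n\in\mathbb C^p,\qquad n=1,\dots,N,$$
where $A=A(\theta)$ and $A(\vartheta)=[a(\vartheta_1),\dots,a(\vartheta_q)]$. The number of sources $q<p$ is fixed. The size $p$, the steering vector $a(\cdot)$ and the DOAs may depend on $N$.

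Let $P_\vartheta$ be the orthogonal projector onto the range of $A(\vartheta)$. Write $P=P_\theta$, $P^\perp=I-P$, and
$$m=p-q,\quad a_i=a(\theta_i),\quad \dot a_i=\dot a(\theta_i),\quad d_i=P^\perp\dot a_i,\quad G_N=A^HA,\quad U=AG_N^{-1/2}.$$
Complete $U$ to a unitary matrix $[U,U_\perp]$.

As in [4], the DOAs lie in disjoint compact intervals $\Theta_i\subset[-\pi,\pi]$, called sectors. Two conditions are assumed throughout.

**(C-1)** There is an aperture scale $L=L_N\ge1$ with $(\log L)/p\to0$, such that $t\mapsto a(t/L)$ and its first two derivatives are bounded and uniformly continuous on each $L\Theta_i$, uniformly in $N$.

**(C-2)** The following quantities are bounded away from zero, uniformly in $N$:

- $L\,\mathrm{dist}(\theta_i,\partial\Theta_i)$ and $\|d_i\|/L$;
- the least singular value of $A(\vartheta)$ on $\prod_i\Theta_i$;
- for each fixed $\epsilon>0$, $\|P^\perp a(\vartheta)\|$ on $\{\vartheta\in\Theta_i:L|\vartheta-\theta_i|\ge\epsilon\}$.

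Some statements also require widely spaced sources.

**(S)** $p\to\infty$, $\|a(\cdot)\|\equiv1$, $\|A^H\dot a_i\|=o(L/\sqrt p)$, and $\sup_{\vartheta\in\Theta_i}|a_j^Ha(\vartheta)|\to0$ for $j\ne i$.

A fixed unambiguous $C^2$ array with interior DOAs and $d_i\neq0$ satisfies C-1 and C-2 with $L=1$.

For the uniform linear array (ULA), take $L=p$ and
$$[a(\vartheta)]_k=p^{-1/2}e^{-\mathrm i\pi(k-(p+1)/2)\sin\vartheta},$$
with sectors in a fixed compact subset of $(-\pi/2,\pi/2)$. Both conditions hold if the gaps between sectors, and the distances of the DOAs from the sector ends, are at least a constant times $1/p$. Indeed, at distances of order $1/p$ the normalized inner products converge to those of linearly independent exponentials and their derivatives, and at larger distances they vanish. For fixed DOAs and sectors, S holds as well, since $|a_j^Ha(\vartheta)|=O(1/p)$ and $\|A^H\dot a_i\|=O(1)$.

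### 2.2. Probability measure transform

An MT-function $u\ge0$ transforms the law of $x$ by the density $u(x)/\mathrm E[u(x)]$. Up to a positive factor, the empirical autocorrelation under the transformed law is
$$\hat\Sigma=\frac1N\sum_{n=1}^Nu(x_n)x_nx_n^H. \tag{1}$$
The analysis in [11] covers this matrix and, when the transformed mean is zero, its centered version. We use (1) unless stated otherwise.

### 2.3. The MT-MUSIC algorithm

Let $\hat U$ contain $q$ leading orthonormal eigenvectors of $\hat\Sigma$, with ties resolved uniformly at random. Put $\hat P=\hat U\hat U^H$. The estimate $\hat\theta_i$ minimizes
$$f(\vartheta)=a^H(\vartheta)(I-\hat P)a(\vartheta)$$
over $\Theta_i$. The quality of the estimated subspace is measured by the overlap matrix
$$\Omega=U^H\hat PU,\qquad\text{for which}\qquad\|\hat P-P\|^2=\|I-\Omega\|.$$

## 3. Limit laws and optimization of the MT-MUSIC

We start with an expansion that needs no specific noise model. We then evaluate it for large arrays, correct its bias, and optimize the MT-function.

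### 3.1. Asymptotic performance analysis

Define
$$e_i=P^\perp\hat Pa_i,\qquad J_i=\frac{a_i^H\hat Pa_i}{\|a_i\|^2},\qquad \beta_i=\mathrm{Re}\{\dot a_i^HU(I-\Omega)U^Ha_i\}.$$
Let $\hat e_i,\hat J_i,\hat d_i$ be the values of $e_i,J_i,d_i$ with $\hat\theta$ in place of $\theta$, and put
$$\hat\sigma_i=\frac{\|\hat e_i\|}{\sqrt{2m-1}\,\hat J_i\|\hat d_i\|}.$$

Let $\mathcal Q$ be the group of unitary matrices $Q$ with $QA=A$. We use the following symmetry, whose application to sample eigenvectors is familiar from [12,13].

**(I)** $Q\hat PQ^H$ has the same law as $\hat P$ for every $Q\in\mathcal Q$.

It holds if $u$ is radial and, given the signals, the law of $[w_1,\dots,w_N]$ is invariant under left multiplication by unitary matrices. The snapshots may be dependent.

**Theorem 1.** *Let $\hat P$ be any random orthogonal projector of rank $q$. Assume one of the following conditions:*

**(E-1)** *$\Omega\to I$ in probability.*

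**(E-2)** *Conditions I and S hold, and $\|\Omega^{-1}\|=O_P(1)$.*

*Then $L(\hat\theta-\theta)\to0$ in probability, and*
$$\hat\theta_i-\theta_i=(1+o_P(1))\,\frac{\mathrm{Re}\{d_i^He_i\}-\beta_i}{J_i\|d_i\|^2}. \tag{2}$$
*Suppose also that I holds, that $\Pr(e_i=0)\to0$, and that either S holds or $p\|I-\Omega\|=o_P(1)$. Then*
$$\sup_{y\in\mathbb R}\Big|\Pr\Big(\frac{\hat\theta_i-\theta_i}{\hat\sigma_i}\le y\Big)-T_{2m-1}(y)\Big|\to0, \tag{3}$$
*where $T_k$ is the Student distribution function with $k$ degrees of freedom.* [Proved in Appendix A]

Under E-1, suppose that outside the sectors $a$ is bounded and $\|P^\perp a\|$ is bounded away from zero. The proof then shows that the $\hat\theta_i$ are the $q$ highest pseudo-spectrum peaks with probability tending to one, so the sectors need not be known.

Explicit covariances require a model for the data.

**(D-1)** $p\to\infty$, $p/N\to c\in[0,\infty)$, and $G_N\to G$.

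**(D-2)** $w_n=\sqrt{\tau_n}z_n$, where the $z_n$ are i.i.d. $\mathcal{CN}(0,I_p)$ and independent of $\{(s_n,\tau_n)\}$. The latter process is stationary and ergodic, with a law not depending on $N$. The texture $\tau_n>0$ is independent of $s_n$, and $\Sigma_s=\mathrm E[s_ns_n^H]$ is finite and positive definite.

**(D-3)** $u(x)=h(\|x\|^2/p)$ with $h>0$. For some $\alpha\ge0$, $\mathrm E[(\tau+\alpha)^{-1}]<\infty$ and $(t+\alpha)h(t)$ extends to a finite continuous function on $[0,\infty]$.

We call such an $h$ admissible. The functions $e^{-t/\omega}$ and $1/(t+\omega)$, with $\omega>0$, are admissible for every texture law. The sign weight $1/t$ is admissible if $\mathrm E[\tau^{-1}]<\infty$.

**Corollary 1.** *Let the array and the DOAs be fixed.*

*(a) Theorem 1 of [11] remains true without its distinct-eigenvalue condition B-5.*

*(b) Under D-2, the Student limit (3) holds for every positive radial $u$ with $\mathrm E[u(x)(1+\|x\|^2)]<\infty$.* [Proved in Appendix A]

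Part (a) uses the standard projector perturbation argument [14]. Part (b) needs neither the fourth-order moment condition B-1 of [11] nor any convergence rate.

We now define the large-array quantities. Let $\ell_1\ge\dots\ge\ell_q>0$ be the eigenvalues of $\Gamma=G^{1/2}\Sigma_sG^{1/2}$. Inside expectations, write $h=h(\tau)$ and $g=\tau h(\tau)$. Let $\bar g=\operatorname{ess\,sup}g$. For $0\le\xi<1/\bar g$, define
$$\Phi(\xi)=\mathrm E\Big[\frac{\xi h}{1-\xi g}\Big],\qquad \chi(\xi)=\mathrm E\Big[\Big(\frac{\xi g}{1-\xi g}\Big)^2\Big].$$
For $c>0$, set
$$\xi_*=\sup\{\xi\in(0,1/\bar g):\chi(\xi)<c\},\qquad \ell_0=\frac{c}{\Phi(\xi_*-)}.$$
For $\ell>\ell_0$, let $\xi_\ell\in(0,\xi_*)$ be the unique solution of $\ell\Phi(\xi)=c$. For $c=0$, set $\ell_0=\xi_\ell=0$.

In both cases, define the effective weight and the variance factor by
$$\tilde h_\ell=\frac{h/(1-\xi_\ell g)}{\mathrm E[h/(1-\xi_\ell g)]},\qquad
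v(\ell)=\frac{\mathrm E[\tilde h_\ell^2\,\tau(\tau+\ell)]}{\ell^2-c\,\mathrm E[\tilde h_\ell^2\tau^2]}. \tag{4}$$
For $c>0$ the denominator equals $\ell^2(1-\chi(\xi_\ell)/c)$, so it is positive.

When $\ell_q>\ell_0$, let $V=v(\Gamma)$, with $v$ applied to the eigenvalues, and let $M=G^{1/2}VG^{1/2}$. For any positive definite $q\times q$ matrix $K$, define
$$[\mathcal C(K)]_{ij}=\frac{\mathrm{Re}\{d_i^Hd_j\,K_{ji}\}}{2N\|d_i\|^2\|d_j\|^2}. \tag{5}$$

**Theorem 2.** *Assume D-1 to D-3.*

*(a) If $c=0$, then*
$$\hat\theta-\theta=b+\mathcal C(M)^{1/2}\mathcal Z_N+o_P\Big(\frac{p}{NL}\Big),\qquad
b_i=-\frac mN\,\frac{\mathrm{Re}\{\dot a_i^HUVU^Ha_i\}}{\|d_i\|^2}, \tag{6}$$
*where $\mathcal Z_N\xrightarrow{D}\mathcal N(0,I)$. If also $p=o(\sqrt N)$ or S holds, then $\mathcal C(M)^{-1/2}(\hat\theta-\theta)\xrightarrow{D}\mathcal N(0,I)$.*

*(b) If $c>0$, $\ell_q>\ell_0$ and S holds, then*
$$\mathcal C(M')^{-1/2}(\hat\theta-\theta)\xrightarrow{D}\mathcal N(0,I),\qquad M'=J^{-1}\Omega_\infty V\Omega_\infty J^{-1}.$$
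*Here $\Omega_\infty=(I+cV)^{-1}$ and $J$ is its diagonal part. For diagonal $\Sigma_s$, $M'=M=V$.*

*(c) If $\ell_q<\ell_0$, then $\lambda_{\min}(\Omega)\to0$ in probability, so one signal direction is lost.*

*(d) For every $c$, the MSE matrix of [11, Eq. (12)] for the matrix (1) equals $\mathcal C(M_0)+o(1/(NL^2))$, where $M_0$ is the value of $M$ at $c=0$.* [Proved in Appendix B]

### 3.2. Removal of the bias

The term $\beta_i$ arises because $\hat P$ distorts vectors within the signal subspace. To undo this distortion, consider
$$B(\vartheta)=\hat U\big(A^\dagger(\vartheta)\hat U\big)^{-1},\qquad R(\vartheta)=P_\vartheta^\perp B(\vartheta)=B(\vartheta)-A(\vartheta),$$
where $\dagger$ denotes the pseudo-inverse. Thus $B(\vartheta)$ is the basis of the estimated subspace that projects exactly onto $A(\vartheta)$. Let $r_i(\vartheta)$ be the columns of $R(\vartheta)$.

Start from a maximizer $\tilde\theta$ of the subspace fitting criterion $\mathrm{tr}\{P_\vartheta\hat P\}$ [15] over $\prod_i\Theta_i$. Then iterate, simultaneously in $i$,
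$$\vartheta_i\leftarrow\vartheta_i+\frac{\mathrm{Re}\{\dot a^H(\vartheta_i)\,r_i(\vartheta)\}}{\|P_{\tilde\theta}^\perp\dot a(\tilde\theta_i)\|^2}. \tag{7}$$

**Theorem 3.** *Assume D-1 to D-3 and $\ell_q>\ell_0$. Condition S is not required. With probability tending to one, (7) converges geometrically to a point $\check\theta$, and*
$$\mathcal C(M)^{-1/2}(\check\theta-\theta)\xrightarrow{D}\mathcal N(0,I).$$
*Moreover, $(N/m)R^H(\check\theta)R(\check\theta)\to M$ in probability. If $c=0$ or S holds, the same is true with $\tilde\theta=\hat\theta$.* [Proved in Appendix C]

By Theorem 2(d), the corrected estimator obeys the limit law of [11] throughout the range $p\to\infty$, $p=o(N)$.

### 3.3. Optimal selection of the MT-function

We minimize the worst-case variance factor $\|V\|$, which satisfies $M\preceq\|V\|G$. If $\Gamma$ is a multiple of the identity, minimizing $\|V\|$ minimizes every DOA variance. This includes a single source, and widely spaced uncorrelated sources of equal power.

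For the data-driven rule, put
$$t_n=\frac{\|x_n\|^2}p,\qquad S_0=\frac1N\sum_n\frac{x_nx_n^H}{t_n}.$$
Let $\bar\theta_i$ maximize $a^HS_0a$ over $\Theta_i$, and define
$$\hat\ell=\max\Big\{\frac1N,\ \frac{\lambda_{\min}(A^H(\bar\theta)S_0A(\bar\theta))-1}{N^{-1}\sum_nt_n^{-1}}\Big\}.$$

**Theorem 4.** *Assume D-1, D-2 and $\mathrm E[\tau^{-1}]<\infty$. Write $\ell=\ell_q$, and allow $\mathrm E[\tau^{-2}]=\infty$.*

*(a) Every admissible $h$ has $\ell_0^2\ge c/\mathrm E[\tau^{-2}]$.*

*(b) Suppose $\ell^2\mathrm E[\tau^{-2}]>c$. Then the equation*
$$\ell^2v_*\,\mathrm E\Big[\frac1{\tau(\ell+(1+cv_*)\tau)}\Big]=1 \tag{8}$$
*has a unique positive root $v_*$. Every admissible $h$ with $\ell_0<\ell$ satisfies $\|V\|=v(\ell)\ge v_*$. The function $h(t)=1/(t(t+\ell))$ has $\ell_0<\ell$ and attains equality.*

*(c) Suppose also that $c>0$ and S holds. Then MT-MUSIC with $h(t)=1/(t(t+\hat\ell))$ has the same limit law as with $h(t)=1/(t(t+\ell))$.* [Proved in Appendix D]

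For finitely many known noise variances, the overlap formula behind (4), the form of the optimal weight and an equivalent of (8) are due to Hong et al. [8]. Here the variances are unobserved and may be unbounded, and these quantities determine the limit law of the DOA estimates.

## 4. Examples

The following examples evaluate the theorems in closed form for the ULA.

### 4.1. The covariance formula of [11] fails when $c>0$

Take widely spaced uncorrelated sources of power $\ell$, with $h(t)=1/t$ and $\kappa=\mathrm E[\tau^{-1}]<\infty$. Then
$$\ell_0=\frac{\sqrt c}\kappa,\qquad v(\ell)=\frac{1+\ell\kappa}{\ell^2\kappa^2-c}.$$
For $\ell>\ell_0$, the true variance exceeds that of [11] by the factor $(1-c/(\ell\kappa)^2)^{-1}$.

For $t$-distributed noise with $d$ degrees of freedom and unit scale, $\kappa=1$ and $\mathrm E[\tau^{-2}]=1+2/d$. At the value $d=0.25$ used in [11], Theorem 4 lowers the power threshold of the sign weight by a factor of three.

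### 4.2. The range $p=o(\sqrt N)$ is sharp

Take $c=0$, $q=2$, $\Sigma_s=I$ and $\sin\theta_2-\sin\theta_1=\delta/p$ with $0<\delta<2$. Then $G_{12}=\varrho=\sin(\pi\delta/2)/(\pi\delta/2)\in(0,1)$. Also, $\dot a_1^Ha_2$ is real and of exact order $p$.

By (4), $V=k_1G^{-1}+k_2G^{-2}$ with $k_1,k_2>0$. Hence
$$b_1=\frac mN\,\frac{\varrho\,\dot a_1^Ha_2}{\|d_1\|^2}\Big(\frac{k_1}{1-\varrho^2}+\frac{2k_2}{(1-\varrho^2)^2}\Big).$$
The ratio of bias to standard deviation has exact order $p/\sqrt N$. In this example, the conclusion of [11, Theorem 1] holds if and only if $p=o(\sqrt N)$.

### 4.3. Comparison with G-MUSIC

In Gaussian noise, $\tau\equiv\sigma^2$, every admissible $h$ gives $v(\ell)=\sigma^2(\sigma^2+\ell)/(\ell^2-c\sigma^4)$.

The G-MUSIC variance in [4, Theorem 3 and Section IV] is a sum over pairs of population eigenvectors. The signal–noise pairs add up to $[\mathcal C(M)]_{ii}(1+o(1))$. For $c>0$, the signal–signal pairs add a positive definite quadratic form in $P(\dot a_ia_i^H+a_i\dot a_i^H)P$. For the spacing of Section 4.2, this matrix has norm of exact order $p$, so the extra term has the same order as the rest. Above the threshold, $\check\theta$ therefore has strictly smaller asymptotic variance than G-MUSIC in this example.

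## 5. Conclusion

We extended the limit theorem of [11] to growing arrays in CG noise and identified where its centering and its covariance cease to be valid. Above the threshold $\ell_0$, a corrected estimator has a centered normal limit for every finite limiting ratio $p/N$. The large-array covariance formulas do not cover the critical case $\ell_q=\ell_0$, a growing number of sources, unbounded array SNR, or the weights $\|x\|^{-\omega}$ with $\omega\ne2$.

## Appendix

### A. Proof of Theorem 1 and Corollary 1

We begin with a delocalization lemma.

**Lemma 1.** *Assume E-1, or assume I and $p\to\infty$. Then*
$$\sup_{\vartheta\in\Theta_i}\|\hat PP^\perp a^{(k)}(\vartheta)\|=o_P(L^k),\qquad k=0,1,2.$$

*Proof.* Under E-1, use $\|\hat PP^\perp\|\le\|\hat P-P\|$.

Under I, let $y$ be a fixed unit vector in the range of $P^\perp$. Then $\|\hat Py\|$ has the law of $\|\hat PQy\|$, where $Q$ is an independent Haar element of $\mathcal Q$. The vector $Qy$ is uniform on the unit sphere of an $m$-dimensional complex space. Its squared inner product with a unit vector exceeds $s$ with probability at most $e^{-(m-1)s}$. Therefore
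$$\Pr(\|\hat Py\|>\epsilon)\le qe^{-(m-1)\epsilon^2/q}.$$
Apply a union bound on a grid of mesh $\delta/L$, which has $O(L/\delta)=e^{o(p)}$ points. By C-1, the normalized interpolation error tends to zero with $\delta$. □

*Proof of (2).* Put $f_0(\vartheta)=\|P^\perp a(\vartheta)\|^2$. Choose $\epsilon_0>0$ so that $\Theta_i$ contains the window $|\vartheta-\theta_i|\le\epsilon_0/L$. We claim that
$$f=1-J_i+J_if_0+o_P(1),\qquad \ddot f=J_i\ddot f_0+o_P(L^2), \tag{9}$$
uniformly on $\Theta_i$ and on the window, respectively. Under E-1 this follows from $\|\hat P-P\|\to0$ and $J_i\to1$.

Under E-2, we have $G_N\to I$. For $j\ne i$, the functions $t\mapsto a_j^Ha(\theta_i+t/L)$ tend uniformly to zero. By C-1 they are precompact in $C^2[-\epsilon_0,\epsilon_0]$, so they tend to zero in $C^2$. With $k(\vartheta)=a_i^Ha(\vartheta)$, Lemma 1 then gives
$$Pa(\vartheta)=k(\vartheta)a_i+o(1),\qquad \hat Pa(\vartheta)=k(\vartheta)\hat Pa_i+o_P(1).$$
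These relations hold uniformly on $\Theta_i$, and with two rescaled derivatives on the window. Thus $f_0=1-|k|^2+o(1)$ and $f=1-J_i|k|^2+o_P(1)$ in the same sense. This proves (9).

Since $J_i\ge\lambda_{\min}(\Omega)$, we have $J_i^{-1}=O_P(1)$. The inequality $f(\hat\theta_i)\le f(\theta_i)$ therefore gives $f_0(\hat\theta_i)=o_P(1)$. By C-2, $L(\hat\theta_i-\theta_i)=o_P(1)$. In particular, $\dot f(\hat\theta_i)=0$ with probability tending to one. Direct differentiation gives
$$\dot f(\theta_i)=-2\,\mathrm{Re}\{d_i^He_i\}+2\beta_i,\qquad \ddot f_0(\theta_i)=2\|d_i\|^2.$$
The mean value theorem, (9) and C-1 now yield (2). □

*Proof of (3).* Put $\bar a_i=U^Ha_i$. Since $\hat P$ is a projector,
$$e_j^He_i=\bar a_j^H(\Omega-\Omega^2)\bar a_i,\qquad\text{and hence}\qquad
\|(I-\Omega)\bar a_i\|\le\|\Omega^{-1}-I\|^{1/2}\|e_i\|. \tag{10}$$
Thus $|\beta_i|\le\|P\dot a_i\|\,\|\Omega^{-1}-I\|^{1/2}\|e_i\|$. Under either additional hypothesis, this is $o_P(L\|e_i\|/\sqrt m)$.

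On the event $e_i\ne0$, define $\eta=\mathrm{Re}\{d_i^He_i\}/(\|d_i\|\|e_i\|)$. By I, $\eta$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{2m}$. Hence $\eta=O_P(m^{-1/2})$ and $(1-\eta^2)^{-1}=O_P(1)$. With $\delta_i=\hat\theta_i-\theta_i$, (2) becomes
$$\delta_i=\frac{\|e_i\|}{J_i\|d_i\|}\big(\eta+o_P(m^{-1/2})\big). \tag{11}$$

Next, $\hat e_i=-P_{\hat\theta}^\perp(I-\hat P)a(\hat\theta_i)$, and
$$(I-\hat P)a(\hat\theta_i)=-e_i+U(I-\Omega)\bar a_i+\delta_i(I-\hat P)\dot a_i+o_P(L|\delta_i|).$$
By (10) and (11), this vector is $O_P(\|e_i\|)$. Since $\|P_{\hat\theta}-P\|=o_P(1)$,
$$\hat e_i=e_i-\delta_iP^\perp(I-\hat P)\dot a_i+o_P(\|e_i\|).$$
Under E-1, the subtracted term equals $\eta\|e_i\|d_i/\|d_i\|+o_P(\|e_i\|)$. Under E-2, it is $o_P(\|e_i\|)$ and $\eta=o_P(1)$. In both cases,
$$\|\hat e_i\|^2=\|e_i\|^2(1-\eta^2+o_P(1)).$$
The ratios $\hat J_i/J_i$ and $\|\hat d_i\|/\|d_i\|$ tend to one in probability. Therefore
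$$\frac{\delta_i}{\hat\sigma_i}=\frac{\sqrt{2m-1}\,\eta}{\sqrt{1-\eta^2}}+o_P(1).$$
The first term has exactly the law $T_{2m-1}$. Student densities are uniformly bounded, so (3) follows. □

*Proof of Corollary 1.* (a) Normalize $\mathrm E[u]=1$ and put $\Sigma=\mathrm E[uxx^H]$. Condition B-1 of [11] gives a central limit theorem for $\hat\Sigma-\Sigma$.

For the centered version with $\mathrm E[ux]=0$, Hölder's inequality gives
$$\mathrm E\|ux\|^{4/3}\le(\mathrm E u)^{2/3}(\mathrm E[u^2\|x\|^4])^{1/3}<\infty.$$
By the Marcinkiewicz–Zygmund law, centering changes (1) by $o_P(N^{-1/2})$.

Condition A-2 of [11] states that $P$ is the leading spectral projector of $\Sigma$, and that the other eigenvalues all equal some $\gamma<\lambda_q(\Sigma)$. This projector is a smooth function of the matrix near $\Sigma$, whatever the signal multiplicities. Hence E-1 holds, $\beta_i=O_P(1/N)$, and
$$e_i=P^\perp(\hat\Sigma-\Sigma)(\Sigma-\gamma I)^\dagger a_i+o_P(N^{-1/2}).$$
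Since $P^\perp\Sigma P=0$, substitution in (2) gives [11, Eqs. (8)–(11)].

(b) By [11, Theorem 2 and Eq. (74)], $\mathrm E[uxx^H]=AKA^H+\gamma I$ with $K$ positive definite, for positive radial $u$ in CG noise. The ergodic theorem gives E-1. Condition I holds and $p$ is fixed, so it remains to exclude $e_i=0$.

If $e_i=0$ and $\Omega$ is invertible, (10) gives $\hat Pa_i=a_i$. Then $a_i$ lies in a proper invariant subspace of $\hat\Sigma$, so
$$\det[a_i,\hat\Sigma a_i,\dots,\hat\Sigma^{p-1}a_i]=0.$$
Given the norms $\|x_n\|$, this determinant is real-analytic in the directions $x_n/\|x_n\|$, which have a joint density.

For $N\ge p$ it is not identically zero. To see this, take an orthonormal basis $o_1,\dots,o_p$ with $o_1$ parallel to $a_i$. Use the directions $(o_k+o_{k+1})/\sqrt2$ for $k<p$, and $o_1$ for the rest. Then $\hat\Sigma$ is tridiagonal with nonzero off-diagonal entries, so the determinant is nonzero. Its zero set therefore has probability zero. □

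### B. Proof of Theorem 2

The proof uses three lemmas. The second collects known results.

**Lemma 2.** *Let $m\to\infty$. Let $R=[r_1,\dots,r_q]$ satisfy $PR=0$ and $QR\overset D=R$ for all $Q\in\mathcal Q$. Suppose $(N/m)R^HR\to K\succ0$ in probability. Then the eigenvalues of $\mathcal C(K)$ have exact order $1/(NL^2)$, and*
$$\mathcal C(K)^{-1/2}\big(\mathrm{Re}\{d_i^Hr_i\}/\|d_i\|^2\big)_{i\le q}\xrightarrow D\mathcal N(0,I).$$

*Proof.* By the Schur product theorem, $\mathcal C(K)$ lies between $\lambda_{\min}(K)\mathcal C(I)$ and $\|K\|\mathcal C(I)$. This gives the first claim.

By invariance, $R$ has the law of $U_\perp Z(Z^HZ)^{-1/2}(R^HR)^{1/2}$, where $Z$ is an independent $m\times q$ standard complex Gaussian matrix. Since $Z^HZ/m\to I$, in this representation
$$d_i^Hr_i=N^{-1/2}[d_i^HU_\perp ZK^{1/2}]_i+o_P(L/\sqrt N).$$
The leading terms are jointly circular Gaussian with covariances $d_i^Hd_jK_{ji}/N$. Taking real parts gives (5). □

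For $c>0$, put
$$\Lambda(\xi)=\frac c\xi+\mathrm E\Big[\frac g{1-\xi g}\Big],\qquad \lambda_+=\Lambda(\xi_*-).$$
Note that $\Lambda'(\xi)=-(c-\chi(\xi))/\xi^2$.

**Lemma 3** ([16–19]). *Let $Z$ be $m\times N$ with i.i.d. $\mathcal{CN}(0,1)$ entries, where $m/N\to c>0$. Let $\Delta$ be deterministic and diagonal, with entries in $[0,\bar g]$ whose empirical law tends to that of $g$. Put $X=N^{-1/2}Z\Delta^{1/2}$. The following limits hold in probability.*

1. *The empirical spectral law of $XX^H$ tends to a law $\mu$. The function $\xi(\zeta)=c\int(\zeta-t)^{-1}d\mu(t)$ satisfies $\Lambda(\xi(\zeta))=\zeta$ for $\mathrm{Im}\,\zeta>0$ [16].*
2. *The right endpoint of $\mu$ is $\lambda_+$, and $\xi:(\lambda_+,\infty)\to(0,\xi_*)$ is the inverse of $\Lambda$ [17]. Moreover, $\|XX^H\|\to\lambda_+$ [18].*
3. *For $\mathrm{Im}\,\zeta>0$ and deterministic vectors $y,y'$ of bounded norm [19],*
$$y^H\big[(\zeta-X^HX)^{-1}-\zeta^{-1}(I-\xi(\zeta)\Delta)^{-1}\big]y'\to0.$$

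**Lemma 4.** *Assume D-1 to D-3. If $\ell_q>\ell_0$, then*
$$\frac Nm(\Omega^{-1}-I)\to V\quad\text{in probability}, \tag{12}$$
*and $\lambda_q(\hat\Sigma)-\lambda_{q+1}(\hat\Sigma)$ exceeds a positive constant with probability tending to one. If $\ell_q<\ell_0$, then $\lambda_{\min}(\Omega)=o_P(1)$.*

*Proof.* Write $u_n=h(t_n)$ and
$$y_n=U^Hx_n=G_N^{1/2}s_n+\sqrt{\tau_n}U^Hz_n.$$
The process $(s_n,\tau_n,U^Hz_n)$ is ergodic, and its law does not depend on $N$.

**Case $c=0$.** Write $U_\perp^Hx_n=\sqrt{m\rho_n}\,z_n^\circ$, where $\rho_n=\tau_n\gamma_n$ and $\gamma_n=\|U_\perp^Hz_n\|^2/m$. Conditionally on all $(y_n,\rho_n)$, the weights $u_n$ are fixed and the $z_n^\circ$ are independent uniform unit vectors in $\mathbb C^m$.

Since $t_n\ge m\rho_n/p$, D-3 gives a constant $C$ with
$$u_n\rho_n\le C,\qquad u_n\|y_n\|^2\le C(1+\gamma_n^{-1})\Big(\frac{\|s_n\|^2}{\tau_n+\alpha}+\|U^Hz_n\|^2\Big).$$
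The last two factors are independent. The first is bounded in mean square for $m\ge3$, and the second has a fixed integrable law. Their product is therefore uniformly integrable.

Also, $t_1-\tau_1$ and $\rho_1-\tau_1$ tend to zero in probability. In the averages below, we may thus replace $(u_n,\rho_n)$ by $(h(\tau_n),\tau_n)$ with an error that vanishes in mean. The ergodic theorem gives, in probability and in mean,
$$\begin{aligned}
\frac1N\sum_nu_ny_ny_n^H&\to\mathrm E[h]\Gamma+\mathrm E[g]I,\qquad \frac1N\sum_nu_n\rho_n\to\mathrm E[g],\\
\Xi_N:=\frac1N\sum_nu_n^2\rho_ny_ny_n^H&\to\Xi:=\mathrm E[hg]\Gamma+\mathrm E[g^2]I.
\end{aligned} \tag{13}$$
These limits use only $p\to\infty$.

Let $S_{jk}$ be the blocks of $\hat\Sigma$ in the basis $[U,U_\perp]$. For a unit vector $y$, the variables $m|y^Hz_n^\circ|^2$ have mean one and are uniformly sub-exponential. The coefficients $u_n\rho_n$ are bounded. Bernstein's inequality on a $1/4$-net of at most $9^{2m}$ points [20], together with $m=o(N)$, gives
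$$\|S_{22}-\mathrm E[g]I\|=o_P(1).$$

Next,
$$\frac NmS_{21}^HS_{21}=\Xi_N+\frac1N\sum_{n\ne k}u_nu_k\sqrt{\rho_n\rho_k}\,(z_n^{\circ H}z_k^\circ)\,y_ny_k^H.$$
The inner products have second moment $1/m$ and are orthogonal for distinct ordered pairs. The last term therefore has conditional mean squared Frobenius norm at most $(\mathrm{tr}\,\Xi_N)^2/m$. Hence $(N/m)S_{21}^HS_{21}\to\Xi$.

It follows that $\hat\Sigma=\mathrm E[h]U\Gamma U^H+\mathrm E[g]I+o_P(1)$. This gives the eigenvalue gap and $\|\hat P-P\|=o_P(1)$. So the range of $\hat P$ is that of $U+U_\perp T$, with $\|T\|=o_P(1)$ and $\Omega^{-1}=I+T^HT$.

This range is invariant under $\hat\Sigma$, which means
$$S_{21}+S_{22}T=T(S_{11}+S_{12}T).$$
Consequently $T=S_{21}(\mathrm E[h]\Gamma)^{-1}+o_P(\|S_{21}\|)$, and
$$\frac NmT^HT\to\frac{\Gamma^{-1}\Xi\Gamma^{-1}}{(\mathrm E[h])^2}=V.$$

**Case $c>0$.** We first replace the weights by functions of the texture, as is done for scatter M-estimators in [6].

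Gaussian concentration gives $\max_n|\|z_n\|^2/p-1|=o_P(1)$. The variables $\|s_n\|^2/(\tau_n+\alpha)$ are identically distributed and integrable, so their maximum is $o_P(N)$. Expanding $\|x_n\|^2$ then gives
$$\max_n\Big|\frac{t_n+\alpha}{\tau_n+\alpha}-1\Big|=o_P(1). \tag{14}$$
By D-3, $(t+\alpha)h(t)$ is bounded and uniformly continuous as a function of $\log(t+\alpha)$. Hence $\max_n(\tau_n+\alpha)|u_n-h(\tau_n)|=o_P(1)$. Furthermore,
$$\frac1N\sum_n\frac{x_nx_n^H}{\tau_n+\alpha}\preceq\frac2N\sum_n\frac{As_ns_n^HA^H}{\tau_n+\alpha}+\frac2N\sum_nz_nz_n^H,$$
and the right side has norm $O_P(1)$. Therefore
$$\|\hat\Sigma-\tilde\Sigma\|=o_P(1),\qquad \tilde\Sigma=\frac1N\sum_nh(\tau_n)x_nx_n^H. \tag{15}$$

We now use spectral measures, as in [21]. Let $\nu_N(\cdot)=U^H\mathbf 1_{(\cdot)}(\hat\Sigma)U$ be the spectral measure of $\hat\Sigma$ compressed to the signal subspace. It has total mass $I$ and, by (13), first moment $O_P(1)$.

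Let $Y$ have columns $\sqrt{h(\tau_n)/N}\,y_n$. Define $X$ as in Lemma 3, with $Z=U_\perp^H[z_1,\dots,z_N]$ and $\Delta=\mathrm{diag}(\tau_nh(\tau_n))$. Then $Z$ is independent of $(Y,\Delta)$. The Schur complement formula gives
$$U^H(\zeta-\tilde\Sigma)^{-1}U=\big[\zeta I-\zeta Y(\zeta-X^HX)^{-1}Y^H\big]^{-1}.$$
Apply Lemma 3 conditionally on $(Y,\Delta)$, and then the ergodic theorem. With $\xi=\xi(\zeta)$, the matrix in brackets tends to
$$\zeta I-\mathrm E\Big[\frac{h(\Gamma+\tau I)}{1-\xi g}\Big]=\frac{cI-\Phi(\xi)\Gamma}{\xi}.$$
By (15), $\nu_N$ therefore converges weakly in probability. Its limit is diagonal in an eigenbasis of $\Gamma$. The component $\nu_\ell$ belonging to an eigenvalue $\ell$ satisfies
$$\int\frac{d\nu_\ell(t)}{\zeta-t}=\frac{\xi(\zeta)}{c-\ell\Phi(\xi(\zeta))}. \tag{16}$$

The right side extends meromorphically across $(\lambda_+,\infty)$ and is real there. On that interval, $\nu_\ell$ is thus carried by the poles. For $\ell>\ell_0$ there is exactly one pole, at $\Lambda(\xi_\ell)$. Its mass is
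$$\frac{-\xi_\ell\Lambda'(\xi_\ell)}{\ell\Phi'(\xi_\ell)}
=\frac{1-\chi(\xi_\ell)/c}{\xi_\ell\Phi'(\xi_\ell)/\Phi(\xi_\ell)}
=\frac{\ell^2-c\,\mathrm E[\tilde h_\ell^2\tau^2]}{\ell^2+c\ell\,\mathrm E[\tilde h_\ell^2\tau]}
=\frac1{1+cv(\ell)}. \tag{17}$$
Here we used $\xi_\ell h/(1-\xi_\ell g)=c\tilde h_\ell/\ell$.

Suppose $\ell_q>\ell_0$. Choose $\lambda'$ strictly between $\lambda_+$ and the smallest pole. Then $\nu_N((\lambda',\infty))\to(I+cV)^{-1}$, which has rank $q$. So at least $q$ eigenvalues of $\hat\Sigma$ exceed $\lambda'$ with probability tending to one. On the other hand, interlacing and (15) give
$$\lambda_{q+1}(\hat\Sigma)\le\|XX^H\|+o_P(1)=\lambda_++o_P(1).$$
Hence $\Omega=\nu_N((\lambda',\infty))$ with probability tending to one. This proves (12) and the gap.

Suppose instead that $\ell_q<\ell_0$. For $\ell=\ell_q$, (16) has no pole above $\lambda_+$ and stays bounded as $\zeta\downarrow\lambda_+$. Thus $\nu_{\ell_q}([\lambda_+,\infty))=0$. Interlacing and Lemma 3 give $\lambda_q(\hat\Sigma)\ge\lambda_+-o_P(1)$. For every $\epsilon>0$, it follows that
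$$\lambda_{\min}(\Omega)\le\nu_{\ell_q}([\lambda_+-\epsilon,\infty))+o_P(1).$$
Letting $\epsilon\downarrow0$ completes the proof. □

*Proof of the Theorem.* Conditions D-2 and D-3 imply I. Lemma 4 gives E-1 in case (a) and E-2 in case (b).

Apply Lemma 2 to the matrix with columns $e_i/J_i$. By (10), (12) and the identity $\Omega-\Omega^2=\Omega(\Omega^{-1}-I)\Omega$, its normalized Gram matrix tends to $M$ in case (a) and to $M'$ in case (b).

In case (a), $I-\Omega=(m/N)(V+o_P(1))$. Thus $-\beta_i/\|d_i\|^2=b_i+o_P(p/(NL))$, and (2) gives (6). If $p=o(\sqrt N)$, the bias and the remainder are $o_P(1/(L\sqrt N))$.

Under S, for any $c$,
$$|\beta_i|\le\|P\dot a_i\|\,\|I-\Omega\|=o_P(L\sqrt p/N)=o_P(L/\sqrt N).$$
This completes (a) and (b). Part (c) is contained in Lemma 4.

For (d), put $K_N=\mathrm E[u_1y_1y_1^H]-\mathrm E[u_1\rho_1]I$. The matrix in [11, Eqs. (9)–(12)] is $N^{-1}$ times the second-moment matrix of the variables
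$$\frac{u_1\,\mathrm{Re}\{d_i^Hx_1\,y_1^HK_N^{-1}U^Ha_i\}}{\|d_i\|^2},\qquad i=1,\dots,q.$$
Averaging over $z_1^\circ$ shows that it equals $\mathcal C(G_N^{1/2}K_N^{-1}\mathrm E[\Xi_N]K_N^{-1}G_N^{1/2})$. By (13), the argument tends to $M_0$. □

### C. Proof of Theorem 3

By Lemma 4, $\|\Omega^{-1}\|=O_P(1)$. Lemma 1 and C-2 give, uniformly on $\prod_i\Theta_i$,
$$\mathrm{tr}\{P_\vartheta\hat P\}=\mathrm{tr}\,\Omega-\mathrm{tr}\{U^HP_\vartheta^\perp U\Omega\}+o_P(1).$$
Comparing the values at $\tilde\theta$ and $\theta$ yields $\|P_{\tilde\theta}-P\|=o_P(1)$. Hence $\|P^\perp a(\tilde\theta_i)\|=o_P(1)$, and C-2 gives $L(\tilde\theta-\theta)=o_P(1)$. We use no other property of $\tilde\theta$. By Theorem 1, $\hat\theta$ has this property when $c=0$ or S holds.

Put $R=R(\theta)$, so that $B(\theta)=A+R$. Since $B(\vartheta)$ does not depend on the basis chosen for the range of $\hat U$, the numerator in (7) is
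$$\Psi_i(\vartheta)=\mathrm{Re}\Big[\dot a^H(\vartheta_i)P_\vartheta^\perp(A+R)\big(A^\dagger(\vartheta)(A+R)\big)^{-1}\Big]_i.$$
Let $\Psi^0$ be the same function with $R=0$. Work on a cube $L\|\vartheta-\theta\|_\infty\le\epsilon$ small enough that $\|A^\dagger(\vartheta)A-I\|\le1/2$.

The matrix $R=P^\perp\hat U(A^\dagger\hat U)^{-1}$ enters $\Psi$ and its Jacobian only through $R^Ha^{(k)}(\vartheta_j)$, $k\le2$. These vectors are $o_P(L^k)$ by Lemma 1. Hence, uniformly on the cube,
$$\Psi-\Psi^0=o_P(L),\qquad \nabla\Psi-\nabla\Psi^0=o_P(L^2).$$
The identity $P_\vartheta^\perp A=P_\vartheta^\perp(A-A(\vartheta))$ gives
$$\Psi^0(\theta)=0,\qquad \nabla\Psi^0(\theta)=-H,\qquad H=\mathrm{diag}(\|d_i\|^2).$$

By C-1, $L^{-2}\nabla\Psi^0$ is equicontinuous in $L\vartheta$. The denominators in (7) equal $\|d_i\|^2(1+o_P(1))$. For small fixed $\epsilon$, the map (7) is therefore $1/2$-Lipschitz on the cube in the maximum norm, with probability tending to one. It moves the center by $o_P(1/L)$, so it maps the cube into itself.

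The iteration thus converges geometrically to the unique zero $\check\theta$ of $\Psi$ in the cube, and $L(\check\theta-\theta)=o_P(1)$. Integrating the Jacobian between $\theta$ and $\check\theta$ gives
$$\check\theta-\theta=(I+o_P(1))H^{-1}\Psi(\theta),\qquad \Psi_i(\theta)=\mathrm{Re}\{d_i^Hr_i(\theta)\}.$$

By I, $QR\overset D=R$ for $Q\in\mathcal Q$. Since $A^\dagger=G_N^{-1/2}U^H$,
$$R^HR=B^H(\theta)B(\theta)-G_N=G_N^{1/2}(\Omega^{-1}-I)G_N^{1/2}.$$
Lemmas 2 and 4 now give the normal limit.

Finally, $R(\vartheta)$ is Lipschitz in $L\vartheta$ on the cube, with constant $O_P(1)$. So $R(\check\theta)-R=O_P(N^{-1/2})=o_P(\sqrt{m/N})$, which gives $(N/m)R^H(\check\theta)R(\check\theta)\to M$. □

### D. Proof of Theorem 4

**(a)** The case $c=0$ is trivial. For $c>0$ and $\xi<\xi_*$, the Cauchy–Schwarz inequality gives $\Phi(\xi)^2\le\chi(\xi)\mathrm E[\tau^{-2}]\le c\,\mathrm E[\tau^{-2}]$. Now use the definition of $\ell_0$.

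**(b)** We first show that $v$ is nonincreasing. This is clear for $c=0$. For $c>0$, (17) gives
$$1+cv(\ell)=\frac{\xi\Phi'(\xi)/\Phi(\xi)}{1-\chi(\xi)/c}\quad\text{at }\xi=\xi_\ell.$$
The numerator is nondecreasing in $\xi$, because $\Phi$ is a power series with nonnegative coefficients. The denominator decreases in $\xi$, and $\xi_\ell$ decreases in $\ell$. Hence $\|V\|=v(\ell_q)$.

As a function of $v_*$, the left side of (8) increases strictly and continuously from $0$ to $\ell^2\mathrm E[\tau^{-2}]/c>1$, read as $\infty$ when $c=0$. So the root exists and is unique.

With $v=v(\ell)$, the definition (4) is equivalent to
$$\ell^2v=\mathrm E\big[\tilde h_\ell^2\,\tau(\ell+(1+cv)\tau)\big]. \tag{18}$$
Since $\mathrm E[\tilde h_\ell]=1$, the Cauchy–Schwarz inequality gives
$$1\le\ell^2v\,\mathrm E\Big[\frac1{\tau(\ell+(1+cv)\tau)}\Big].$$
Thus $v\ge v_*$.

The function $h(t)=1/(t(t+\ell))$ is admissible with $\alpha=0$. Take $\xi=cv_*\ell/(1+cv_*)$, so that $\xi<\ell\le1/\bar g$. Then
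$$\frac h{1-\xi g}=\frac{1+cv_*}{\tau(\ell+(1+cv_*)\tau)}.$$
By (8), $\ell\Phi(\xi)=c$, and the normalized weight is
$$\tilde h=\frac{\ell^2v_*}{\tau(\ell+(1+cv_*)\tau)}.$$
This weight satisfies (18) with $v=v_*$, which forces $c\,\mathrm E[\tilde h^2\tau^2]<\ell^2$. For $c>0$, the last inequality says $\chi(\xi)<c$. Hence $\ell>\ell_0$, $\xi=\xi_\ell$ and $v(\ell)=v_*$.

**(c)** We first prove that $\hat\ell\to\ell$ in probability. Put $\kappa=\mathrm E[\tau^{-1}]$. By (15) with $h(t)=1/t$,
$$S_0=\kappa A\Sigma_sA^H+AW+W^HA^H+\frac1N\sum_nz_nz_n^H+o_P(1),\qquad W=\frac1N\sum_n\frac{s_nz_n^H}{\sqrt{\tau_n}}.$$
All these matrices have norm $O_P(1)$.

Let $y,y'$ be fixed unit vectors. Given the signals and textures, $Wy$ is centered Gaussian with covariance $(\kappa\Sigma_s+o_P(1))/N$, which does not depend on $y$. Also, $N^{-1}\sum_ny^Hz_nz_n^Hy'-y^Hy'$ exceeds any fixed level in modulus with probability exponentially small in $N$. The grid argument of Lemma 1 therefore gives, uniformly over the sectors,
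$$a^H(\vartheta)S_0a(\vartheta')=a^H(\vartheta)(I+\kappa A\Sigma_sA^H)a(\vartheta')+o_P(1).$$
Under S, the diagonal value on $\Theta_i$ is $1+\kappa[\Sigma_s]_{ii}(1-f_0(\vartheta))+o_P(1)$. By C-2, $L(\bar\theta-\theta)=o_P(1)$. Hence $A^H(\bar\theta)S_0A(\bar\theta)\to I+\kappa\Sigma_s$. By (14), $N^{-1}\sum_nt_n^{-1}\to\kappa$. Since $G=I$, it follows that $\hat\ell\to\ell$.

It remains to control the effect of tuning on the same data. Let $\hat\Sigma_\omega$ and $\hat P_\omega$ correspond to $h(t)=1/(t(t+\omega))$. Then $\|\partial_\omega\hat\Sigma_\omega\|\le\|S_0\|/\omega^2$.

Let $\mathcal E$ be the event that $\|S_0\|\le C$ and $\lambda_q(\hat\Sigma_\ell)-\lambda_{q+1}(\hat\Sigma_\ell)\ge1/C$. For a large constant $C$, Lemma 4 and the bound preceding (15) give $\Pr(\mathcal E)\to1$. On $\mathcal E$, the gap persists for $\omega$ in a fixed neighborhood of $\ell$. There $\|\partial_\omega\hat P_\omega\|\le C'$ for a constant $C'$.

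Both $\mathcal E$ and the law of the data are invariant under $\mathcal Q$. Averaging over $\mathcal Q$ gives
$$\mathrm E\big[\mathbf 1_{\mathcal E}\,|d_i^H(\partial_\omega\hat P_\omega)a_i|\big]\le\frac{C'\|d_i\|}{\sqrt m}.$$
Integrating in $\omega$ gives, for small $\epsilon>0$,
$$\mathrm E\Big[\mathbf 1_{\mathcal E}\sup_{|\omega-\ell|\le\epsilon}|d_i^H(\hat P_\omega-\hat P_\ell)a_i|\Big]\le\frac{2\epsilon C'\|d_i\|}{\sqrt m}.$$
Since $\epsilon$ is arbitrary, $d_i^H(\hat P_{\hat\ell}-\hat P_\ell)a_i=o_P(L/\sqrt N)$.

We also have $\|\hat P_{\hat\ell}-\hat P_\ell\|=o_P(1)$. Thus (9), and with it (2), holds for $\hat P_{\hat\ell}$, with the same limit of $J_i$. For both projectors, $|\beta_i|\le\|P\dot a_i\|=o(L/\sqrt N)$. The two DOA estimates therefore differ by $o_P(1/(L\sqrt N))$. □
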